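\documentclass{article}
\usepackage{times,natbib,fullpage,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Om}{\bm{\varOmega}}
\newcommand{\Th}{\bm{\varTheta}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\e}{\bm{e}}
\newcommand{\m}{\bm{m}}
\newcommand{\q}{\bm{q}}
\newcommand{\x}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\ones}{\bm{1}}
\newcommand{\T}{\top}
\newcommand{\cC}{\mathcal{C}}
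\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\QED}{\hfill\textbf{Q.E.D.}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{Diag}

\title{\bf\Large Only the Determinant Identifies Sufficiently Scattered Hidden Markov Models,\\ with Application to Minimum-Volume NMF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many hidden Markov models (HMMs) have the same pairwise co-occurrence probabilities. If the true emission matrix is \emph{sufficiently scattered}, the true model is known to be the one that minimizes the absolute determinant of the joint law of two consecutive hidden states. We ask what else could be minimized, and prove that there is essentially no alternative. With three or more states, a continuous function of the hidden chain that carries the same guarantee is locally an increasing function of the absolute determinant. For reversible chains with positive spectrum this holds globally. A similar conclusion holds for criteria that also involve the emissions, and all of them inherit the spurious local minima of the determinant. Minimum mutual information works for every hidden chain if and only if every state has an anchor symbol. We apply the method to nonnegative matrix factorization, where it characterizes the volume and rules out its common surrogates.
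\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) describes a sequence of symbols $\{Y_t\}$ as noisy readings of an unobserved Markov chain $\{X_t\}$. Suppose that the chain is stationary with $K$ states, and that there are $N$ symbols. The parameters are:
\begin{itemize}
\item the \emph{emission matrix} $\bM\in\mathbf{R}^{N\times K}$, $M_{nk}=\Pr[Y_t=n\mid X_t=k]$, which satisfies $\bM\geq0$ and $\ones^\T\bM=\ones^\T$;
\item the \emph{joint law} $\Th\in\mathbf{R}^{K\times K}$, $\varTheta_{kj}=\Pr[X_t=k,X_{t+1}=j]$, which satisfies $\Th\geq0$, $\Th\ones=\Th^\T\ones$ and $\ones^\T\Th\ones=1$.
\end{itemize}
Matrix inequalities and the word ``positive'' are meant entrywise, except in ``positive definite.'' We call $(\bM,\Th)$ a \emph{model} if both matrices have rank $K$.

The law of $(Y_t,Y_{t+1})$ is the co-occurrence matrix $\Om=\bM\Th\bM^\T$. We call two models \emph{equivalent} if they have the same $\Om$. Since $\Om$ determines the range of $\bM$, the models equivalent to $(\bM,\Th)$ are exactly the nonnegative pairs
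\begin{equation}\label{eq:action}
(\bM\bQ,\Th^{\bQ}),\qquad \Th^{\bQ}=\bQ^{-1}\Th\bQ^{-\T},\qquad
\bQ\in\cG=\{\bQ\text{ invertible}:\ones^\T\bQ=\ones^\T\}.
\end{equation}
Note that $(\Th^{\bP})^{\bS}=\Th^{\bP\bS}$. A permutation matrix $\bQ$ only relabels the states, but other choices change the model. To learn from $\Om$ one therefore needs a \emph{criterion}, that is, a function $f$ to be minimized over equivalent models. We say that $f$ \emph{recovers} a model if its minimizers are precisely that model and its relabelings.

\subsection{Related work}

\citet{hfs18} showed that $|\det\Th|$ recovers every model whose emission matrix satisfies the following condition of \citet{hss14}.

\begin{definition}
Let $\cC=\{\x:\|\x\|\leq\ones^\T\x\}$. A nonnegative matrix $\bM$ is \textbf{sufficiently scattered} if every solution of $\bM\x\geq0$ lies in the interior of $\cC$, apart from the nonnegative multiples of the coordinate vectors $\e_k$. It is \textbf{separable} if a positive multiple of each $\e_k^\T$ occurs among its rows.
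\end{definition}

Separability is the stronger ``anchor word'' assumption of \citet{ds04} and \citet{agm12}. The recovery argument comes from \citet{hfs16}. If $\bM$ is sufficiently scattered, $\bQ\in\cG$ and $\bM\bQ\geq0$, then the columns of $\bQ$ have norm at most one. Hadamard's inequality then gives
\begin{equation}\label{eq:known}
|\det\Th^{\bQ}|>|\det\Th|\quad\text{unless $\bQ$ is a permutation matrix.}
\end{equation}

In nonnegative matrix factorization (NMF), the same condition justifies minimizing the volume of one factor \citep{fu15,lin15}, maximizing that of the other \citep{te21,vg26}, and maximizing a dual volume \citep{abg24}. Robustness to noise was established by \citet{bgs25}. All of these criteria are determinants. Algorithms often substitute a surrogate, such as a shifted log-determinant or the nuclear norm \citep{ag19}. For a quadratic penalty in a related model, \citet{dlw26} give an exact recovery condition, which depends on both factors. Each of these results fixes a criterion and asks which models it recovers. We fix the models and ask which criteria recover them. We know of no earlier result in that direction.

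Two ideas from other areas are relevant. \citet{kong20} introduced the absolute determinant of a joint law as a measure of dependence, the determinant mutual information. Our main proof follows the pattern of the argument of \citet{car09}, who derived thermodynamic entropy from which states can be reached from which. Its main tool is the reachability theorem of \citet{ras38} and \citet{chow39}.

\subsection{This paper}

One reading of \eqref{eq:known} is that the true HMM explains $\Om$ with the least dependence between hidden states. On that reading, mutual information should work too. One might also hope that a sparsity penalty or a maximum-entropy rule would give the same guarantee with an easier optimization problem. We show that none of this is possible.
\begin{itemize}
\item A continuous measure of dependence that vanishes only at independence fails for \emph{every} non-separable emission matrix (Theorem~\ref{thm:dep}).
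\item The guarantee under sufficient scattering characterizes the determinant, locally in general and globally for positive definite $\Th$ (Theorems~\ref{thm:local} and~\ref{thm:pd}).
\item Letting the criterion depend on the emissions does not help, and cannot remove any local minimum (Theorem~\ref{thm:general}).
\end{itemize}

Here is an example with three states and four symbols:
\[
\bM=\begin{bmatrix}.2&0&.5\\0&.2&.5\\.8&0&0\\0&.8&0\end{bmatrix},\qquad
\Th=\begin{bmatrix}.217&.215&.018\\.215&.217&.018\\.018&.018&.064\end{bmatrix},\qquad
\bQ=\begin{bmatrix}.7&.5&0\\.5&.7&0\\-.2&-.2&1\end{bmatrix}.
\]
The matrix $\bM$ is sufficiently scattered, by Lemma~\ref{lem:test} in the appendix. An equivalent model is
\[
\bM\bQ=\begin{bmatrix}.04&0&.5\\0&.04&.5\\.56&.4&0\\.4&.56&0\end{bmatrix},\qquad
\Th^{\bQ}=\begin{bmatrix}.175&.125&.075\\.125&.175&.075\\.075&.075&.1\end{bmatrix}.
\]
The determinant of the wrong model is about $17$ times that of the true one. Its mutual information is about four times \emph{smaller}: $0.027$ nats against $0.109$.

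\section{Mutual Information vs.\ the Determinant}

Among the axioms of \citet{renyi59} for a measure of dependence is that it vanish exactly at independence. Shannon's mutual information, the $\chi^2$ information and maximal correlation all have this property. For $K\geq3$ the determinant lacks it, since it also vanishes on joint laws of rank two. This apparent defect is necessary for going beyond separability.

\begin{theorem}\label{thm:dep}
\textup{(i)} Let $f$ be continuous on the positive joint laws, zero on those of rank one, and positive on all others. Let $\bM$ be any emission matrix of rank $K$ that is not separable. Then there are equivalent models $(\bM,\Th)$ and $(\bM',\Th')$ with $\Th,\Th'>0$ and $f(\Th')<f(\Th)$.

\textup{(ii)} The mutual information $\MI(X_t;X_{t+1})$ recovers $(\bM,\Th)$ for every nonsingular $\Th$ if and only if $\bM$ is separable.
\end{theorem}

All proofs are in the appendix. The idea here is that a non-separable $\bM$ admits a matrix $\bQ$ with a negative entry. Such a matrix can amplify a weak dependence, which a stochastic matrix cannot do.

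\section{Criteria That Identify Sufficiently Scattered HMMs}

We now allow any continuous function of the hidden chain, and ask only that the true model be a local minimizer.

\begin{theorem}\label{thm:local}
Fix $K\geq3$ and $N\geq K+1$. For a continuous function $f$ on the nonsingular joint laws, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] Every model with $\bM\in\mathbf{R}^{N\times K}$ sufficiently scattered and $\Th>0$ is a strict local minimizer of $f$ among its equivalent models.
\item[\textup{(b)}] For every nonsingular joint law $\Th>0$ there is a strictly increasing function $g$ such that
\[
f(\Th^{\bQ})=g\big(|\det\Th^{\bQ}|\big)\qquad\text{for all $\bQ\in\cG$ near $\bI$.}
\]
\end{enumerate}
\end{theorem}

Statement (b) says that $f$ ranks nearby equivalent models exactly as the determinant does, whether or not they are scattered. The function $g$ has to be allowed to vary with $\Th$. For example, $|\det\Th|+|\det(\Th+\Th^\T)|$ is a constant multiple of $|\det\Th|$ on each equivalence class, with a constant that depends on the class.

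The bounds on $K$ and $N$ cannot be lowered. If $K=2$, then $\cC$ is the nonnegative orthant. If $N=K$, then a sufficiently scattered $\bM$ is a permutation matrix, because each of its columns has at least $K-1$ zeros \citep{hss14}. In both cases $\bM$ is separable, so mutual information works as well.

The proof has a simple geometric picture. The cone $\cC$ meets the plane $\ones^\T\x=1$ in the ball circumscribed about the probability simplex, and the columns of $\bQ$ must stay in this ball. The ball is smooth at the vertex $\e_k$. For a suitable scattered $\bM$, the $k$th column can therefore leave $\e_k$ almost along the tangent $\e_i-\e_j$, and $f$ must increase. For another $\bM$ it can leave almost along $\e_j-\e_i$, and $f$ must increase again. In the limit, $f$ is constant along the shear $\bI+t(\e_i-\e_j)\e_k^\T$. Products of these shears give every volume-preserving affine map, so locally $f$ can depend only on the volume.

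The answer becomes global when $\Th$ is symmetric positive definite, that is, when the chain is reversible with positive eigenvalues. This class is closed under equivalence. It includes the topic chains of \citet{grw07}, for which $\Th=(1-\epsilon)\diag(\bm p)+\epsilon\bm p\bm p^\T$.

\begin{theorem}\label{thm:pd}
Fix $K\geq3$ and $N\geq K+1$, and let $f$ be continuous on the positive definite joint laws. Then $f$ recovers every model with $\bM\in\mathbf{R}^{N\times K}$ sufficiently scattered and $\Th$ positive definite if and only if $f(\Th)=g(\det\Th)$ for a single strictly increasing function $g$.
\end{theorem}

Without definiteness the global statement is false, so the local form of Theorem~\ref{thm:local} is unavoidable.

\begin{proposition}\label{prop:exotic}
For $K=6$ there is a continuous function $f$ on the symmetric joint laws with two properties. It recovers every model with $\bM$ sufficiently scattered and $\Th$ symmetric. There are also two equivalent models with $|\det\Th|<|\det\Th'|$ and $f(\Th)>f(\Th')$.
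\end{proposition}

\section{Criteria Involving the Emissions}

Call a criterion $f(\bM,\Th)$ \emph{regular} if it is defined for all $N$, is continuous for each $N$, and is unchanged when a zero row is appended to $\bM$. Thus symbols of vanishing probability have a vanishing effect on it.

\begin{theorem}\label{thm:general}
Let $K\geq3$ and let $f$ be regular. Suppose that every model with $\bM$ sufficiently scattered and $\Th>0$ minimizes $f$ among its equivalent models, possibly with ties. Consider any continuous path of equivalent models. If $|\det\Th|$ is nondecreasing along the path, so is $f$. If $|\det\Th|$ is constant, so is $f$.
\end{theorem}

The additional observation is that $K+1$ arbitrarily rare symbols suffice to make any emission matrix sufficiently scattered. Regularity does exclude some procedures. For instance, $\max\{\|\x\|:\bM\x\geq0,\ \ones^\T\x=1\}$ measures scattering directly, but it reacts to a rare symbol as strongly as to a frequent one.

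Theorem~\ref{thm:general} disposes of the usual candidates. Below, $\ent$ denotes entropy and $\m_k$ is the $k$th column of $\bM$.

\begin{corollary}\label{cor:list}
For every $K\geq3$, each of the following rules strictly prefers a wrong model on some sufficiently scattered instance:
\begin{itemize}
\item minimizing $\sum_k\ent(\m_k)$, $\ent(Y_t\mid X_t)$, $\ent(X_t)$, or $\sum_{n,k}M_{nk}^p$ with $0<p<1$;
\item maximizing $\det(\widetilde{\bM}^\T\widetilde{\bM}+\delta\bI)$, where $\delta\geq0$ and $\widetilde{\bM}$ has columns $\m_k/\|\m_k\|$ \textup{(}cf.\ the normalized volume of \citealp{vg26}\textup{)};
\item maximizing the entropy rate of $\{Y_t\}$.
\end{itemize}
\end{corollary}

It also limits what can be gained by designing a different objective.

\begin{corollary}\label{cor:landscape}
Let $f$ be as in Theorem~\ref{thm:general}. On every equivalence class, each local minimizer of $|\det\Th|$ is a local minimizer of $f$, and each strict local minimizer of $f$ is a strict local minimizer of $|\det\Th|$. For every $K\geq3$ there is one sufficiently scattered model on whose class every such $f$ has a local minimizer that is not a relabeling of the truth.
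\end{corollary}

\section{Application: Minimum-Volume NMF}

In hyperspectral unmixing one observes $\bm X=\bW\bH^\T$, where $\bW\in\mathbf{R}^{m\times K}$ and $\bH\in\mathbf{R}^{N\times K}$ have rank $K$, $\bH\geq0$ and $\bH\ones=\ones$. The columns of $\bW$ are the vertices of a simplex that encloses the data. The equivalent factorizations are
\[
(\bW\bQ^{-\T},\bH\bQ),\qquad \bH\bQ\geq0,\qquad \bQ\in\cG'=\{\bQ\text{ invertible}:\bQ\ones=\ones\}.
\]
If $\bH$ is sufficiently scattered, then $\det(\bW^\T\bW)$ recovers $(\bW,\bH)$ \citep{fu15,lin15}. Here the converse is global.

\begin{theorem}\label{thm:nmf}
Let $f$ be a function on the $m\times K$ matrices of rank $K$.

\textup{(i)} Suppose that $K\geq3$, $N\geq K+1$ and $f$ is continuous. Then $f$ recovers every $(\bW,\bH)$ with $\bH$ sufficiently scattered if and only if, among simplices with any given affine hull, $f$ is a strictly increasing function of $\det(\bW^\T\bW)$.

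\textup{(ii)} Suppose that $f(\bW)\to\infty$ as the diameter of the simplex tends to infinity. Then for every non-separable $\bH$ there is a $\bW$ such that $(\bW,\bH)$ does not minimize $f$.
\end{theorem}

Part (ii) covers the nuclear norm, the Frobenius norm, the sum of squared distances between vertices, and $\log\det(\bW^\T\bW+\delta\bI)$ for every fixed $\delta>0$. None of them has a guarantee beyond separability that is valid for all $\bW$. We also show in the appendix that, for $K\geq3$, each of them still fails on some sufficiently scattered instance when $\bW\geq0$ is imposed.

\section{Conclusion}

The guarantee of recovery under sufficient scattering forces the determinant criterion, and with it the local minima of that criterion. Our results concern exact co-occurrences and guarantees that hold for a whole class of models. Theorems~\ref{thm:dep} and~\ref{thm:nmf}(ii) apply to each non-separable matrix, while the characterizations use matrices that are only barely sufficiently scattered. Other criteria may still be useful under a fixed margin of scattering, under assumptions on both factors, or on noisy data.

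\section*{Appendix}
\appendix

Throughout, $\bJ=\ones\ones^\T/K$.

\section{Proof of Theorem~\ref{thm:dep}}

(i) Since $\bM$ is not separable, its rows generate a cone smaller than the nonnegative orthant. By duality there is a $\q$ with $\bM\q\geq0$ and some $q_j<0$. After increasing the other entries and rescaling, we have $q_l>0$ for $l\neq j$ and $\ones^\T\q=1$. Put $\lambda=1-q_j>1$ and
\[
\bQ=\q\e_j^\T+\e_j(\ones-\e_j)^\T,\qquad \bu=\e_j-\q,\qquad \bpi=\frac{\lambda\e_j+\q}{1+\lambda}.
\]
Then $\ones^\T\bQ=\ones^\T$, $\bM\bQ\geq0$, $\ones^\T\bu=0$, and $\bpi$ is a positive probability vector. From $\bQ\e_j=\q$ and $\bQ\q=q_j\q+\lambda\e_j$ we get $\bQ\bpi=\bpi$ and $\bQ\bu=-\lambda\bu$.

For small $c>0$, the matrices
\[
\Th_n=\bpi\bpi^\T+c\lambda^{-2n}\bu\bu^\T,\qquad n=0,1,\dots,
\]
are positive joint laws of rank two, and $\Th_n=\bQ\Th_{n+1}\bQ^\T$. We have $f(\Th_0)>0$ and $f(\Th_n)\to f(\bpi\bpi^\T)=0$. Hence $f(\Th_{n+1})<f(\Th_n)$ for some $n$. Now set
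\[
\bQ_\epsilon=(1-\epsilon)\bQ+\epsilon\bI,\qquad
\Th'=(1-\epsilon)\Th_{n+1}+\epsilon\bI/K,\qquad
\Th=\bQ_\epsilon\Th'\bQ_\epsilon^\T.
\]
For small $\epsilon>0$ these three matrices are nonsingular, $\Th$ and $\Th'$ are positive joint laws, and $f(\Th')<f(\Th)$. Take $\bM'=\bM\bQ_\epsilon\geq0$.

(ii) Necessity follows from (i). Suppose that $\bM$ is separable and that $(\bM\bQ,\Th')$ is equivalent to $(\bM,\Th)$. Then $\bQ\geq0$, so $\bQ$ is a channel. Draw $(X_0',X_1')$ from $\Th'$ and pass each coordinate independently through $\bQ$. The result $(X_0,X_1)$ has law $\Th$, and data processing gives
\[
\MI(X_0;X_1)\leq\MI(X_0;X_1')\leq\MI(X_0';X_1').
\]
Equality in the second step requires $X_0'$ and $X_1'$ to be independent given $X_0$. If $\bQ$ is not a permutation matrix, one of its rows is positive in two columns $k\neq l$. Conditional independence would then make rows $k$ and $l$ of $\Th'$ proportional, which is impossible since $\Th'$ is nonsingular. \QED

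\section{Two Lemmas}

\begin{lemma}\label{lem:test}
Let $i,j,k$ be distinct, and let $a,b>0$ with $a+b<1$. The $(K+1)\times K$ matrix $\bR$ with rows
\[
\e_l^\T\ \ (l\neq j),\qquad \e_j^\T+a\e_i^\T,\qquad \e_j^\T+b\e_k^\T
\]
is sufficiently scattered.
\end{lemma}

\begin{proof}
Let $\bv=\e_i/a+\e_k/b-\e_j$. Then $\ones^\T\bv>0$ and $(\ones^\T\bv)^2-\|\bv\|^2=2(1-a-b)/(ab)>0$, so $\bv$ is interior to $\cC$. Suppose $\bR\x\geq0$. If $x_j<0$, then $\x$ is the sum of $|x_j|\bv$ and a nonnegative vector, so it is interior to $\cC$. Otherwise $\x\geq0$, and such a vector is interior to $\cC$ once it has two nonzero entries.
\end{proof}

We call these \emph{test matrices}. Scaling rows by positive numbers and repeating rows affect neither scattering nor a condition of the form $\bR\bS>0$. To make the columns sum to one, multiply the last two rows by $1/2$, the row $\e_i^\T$ by $1-a/2$, and the row $\e_k^\T$ by $1-b/2$. Splitting a row into equal parts then gives an emission matrix with any number $N\geq K+1$ of rows. We can instead make the rows sum to one. We use these normalizations without further comment.

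\begin{lemma}\label{lem:main}
Let $K\geq3$, let $\Gamma$ be $\cG$ or $\cG'$, and let $\varphi$ be continuous on an open set $\cU\subseteq\Gamma$. Suppose that for each $\bP\in\cU$ and each test matrix $\bR$,
\begin{equation}\label{eq:hyp}
\varphi(\bP)\leq\varphi(\bP\bS)\quad\text{for all $\bS\in\Gamma$ that are close enough to $\bI$ and satisfy $\bR\bS>0$.}
\end{equation}
Then near each point of $\cU$, $\varphi(\bQ)$ is a nonincreasing function of $|\det\bQ|$. If \eqref{eq:hyp} is strict, this function is strictly decreasing.
\end{lemma}

\begin{proof}
Let $\bZ=\bJ-\bI$. For distinct $i,j,k$ define
\[
\bA_{ijk}=\begin{cases}(\e_i-\e_j)\e_k^\T&\text{if }\Gamma=\cG,\\
(\e_i-\e_j)\e_k^\T-\diag(\e_i-\e_j)&\text{if }\Gamma=\cG'.\end{cases}
\]
The Lie algebra of $\cG$ consists of the matrices with zero column sums, and that of $\cG'$ of the matrices with zero row sums. In each case it contains $\bZ$ and $\bA_{ijk}$. Also $\tr\bA_{ijk}=0$, $\bA_{jik}=-\bA_{ijk}$ and $\tr\bZ=1-K$.

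\emph{Step 1: monotone directions.}
Call an element $\bB$ of the Lie algebra \emph{admissible} if, for some test matrix $\bR$, we have $(\bR\bB)_{nl}>0$ whenever $R_{nl}=0$. In that case $\bR e^{h\bB}>0$ for all small $h>0$. Suppose that $\bP e^{t\bB}\in\cU$ for $0\leq t\leq s$, and put $\psi(t)=\varphi(\bP e^{t\bB})$. By continuity there is a largest $t\in[0,s]$ with $\psi(t)\geq\psi(0)$. By \eqref{eq:hyp}, applied at $\bP e^{t\bB}$, it cannot be smaller than $s$. Thus $\varphi(\bP)\leq\varphi(\bP e^{s\bB})$.

\emph{Step 2: invariance along $\bA_{ijk}$.}
At a position with $R_{nl}=0$,
\[
(\bR\bZ)_{nl}=(\bR\ones)_n/K>0,\qquad
(\bR\bA_{ijk})_{nl}=\begin{cases}R_{ni}-R_{nj}&\text{if }l=k,\\0&\text{otherwise.}\end{cases}
\]
In particular $\bZ$ is admissible. For $0<\eta<1$, take the test matrix with indices $i,j,k$ and with $a=1-\eta/K$, $b=\eta/(2K)$. The second quantity is negative only in column $k$ of the row $\e_j^\T+a\e_i^\T$. At that position, $\bR(\bA_{ijk}+\eta\bZ)$ has the entry
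\[
a-1+\eta(1+a)/K=a\eta/K>0.
\]
So $\bA_{ijk}+\eta\bZ$ is admissible.

If the curve $\bP e^{t\bA_{ijk}}$, $0\leq t\leq s$, lies in $\cU$, then so does $\bP e^{t(\bA_{ijk}+\eta\bZ)}$ for small $\eta$. Applying Step 1 and letting $\eta\to0$ gives $\varphi(\bP)\leq\varphi(\bP e^{s\bA_{ijk}})$. The same argument with $\bA_{jik}$ gives the reverse inequality. Hence $\varphi$ is constant on the integral curves in $\cU$ of the vector fields $\bQ\mapsto\bQ\bA_{ijk}$.

\emph{Step 3: brackets.}
An element $\bB$ of the Lie algebra is determined by its off-diagonal entries. Let $c(\bB)$ be the vector with entries $c_k=\sum_{l\neq k}B_{lk}$. For both groups, $\tr\bB=-\ones^\T c(\bB)$, and the matrices $\bA_{ijk}$ span the kernel of $c$. The commutator $[\bA_{231},\bA_{312}]$ vanishes outside its leading $3\times3$ block, which equals
\[
\begin{bmatrix}1&0&0\\0&-1&0\\-1&1&0\end{bmatrix}\ \text{ for }\cG,\qquad
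\begin{bmatrix}1&-1&0\\1&-1&0\\-3&3&0\end{bmatrix}\ \text{ for }\cG'.
\]
Its image under $c$ is $\e_2-\e_1$ or $2(\e_2-\e_1)$. Permuting the indices, we see that the $\bA_{ijk}$ and their commutators span all traceless elements of the Lie algebra.

The vector fields of Step 2 are therefore tangent to the level sets of $\det$ in $\Gamma$, and together with their brackets they span the tangent spaces of these sets. The Chow--Rashevskii theorem states that if smooth vector fields on a connected manifold, together with their iterated brackets, span every tangent space, then any two points are joined by finitely many integral curves, run forward or backward. So $\varphi$ is constant on each connected component of $\{\bQ\in\cU:\det\bQ=d\}$.

\emph{Step 4: the local form.}
Let $\Gamma_1=\{\bQ\in\Gamma:\det\bQ=1\}$ and fix $\bP\in\cU$. The map $(\bQ,s)\mapsto\bP\bQ e^{s\bZ}$ is a homeomorphism from $\Gamma_1\times\mathbf{R}$ onto an open subset of $\Gamma$, and $|\det(\bP\bQ e^{s\bZ})|=|\det\bP|e^{-(K-1)s}$. Choose a connected open neighborhood $\cV$ of $\bI$ in $\Gamma_1$ and an $\epsilon>0$ such that $\bP\cV e^{s\bZ}\subseteq\cU$ for $|s|<\epsilon$. By Step 3, $\varphi$ equals $\varphi(\bP e^{s\bZ})$ on all of $\bP\cV e^{s\bZ}$. By Step 1, this value is nondecreasing in $s$. If \eqref{eq:hyp} is strict, it is constant on no interval, so it is strictly increasing.
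\end{proof}

\section{Proof of Theorem~\ref{thm:local}}

Assume (a) and fix a nonsingular $\Th>0$. Let $\cU=\{\bQ\in\cG:\Th^{\bQ}>0\}$ and $\varphi(\bQ)=f(\Th^{\bQ})$. For $\bP\in\cU$ and a test matrix $\bR$, the model $(\bR,\Th^{\bP})$ is a strict local minimizer. If $\bS$ is close to $\bI$ and $\bR\bS>0$, then $(\bR\bS,\Th^{\bP\bS})$ is a nearby equivalent model. It is a different model, because $\bR$ has zero entries. Thus \eqref{eq:hyp} holds strictly. Since $\det\Th^{\bQ}=\det\Th/(\det\bQ)^2$, Lemma~\ref{lem:main} gives (b).

Conversely, the equivalent models near $(\bM,\Th)$ have $\bQ$ near $\bI$. So (b) and \eqref{eq:known} imply (a). \QED

\section{Proof of Theorem~\ref{thm:pd}}

Sufficiency is \eqref{eq:known}. For necessity, let $\mathcal{P}$ be the set of joint laws that are both positive and positive definite. It is open in the affine space of symmetric matrices whose entries sum to one. The preceding proof gives statement (b) at each $\Th\in\mathcal{P}$.

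The map $\bQ\mapsto\Th^{\bQ}$ has differential $\bA\mapsto-(\bA\Th+\Th\bA^\T)$ at $\bI$. Given a symmetric $\bE$ with $\ones^\T\bE\ones=0$, the matrix
\[
\bA=\tfrac12(\bE+\bE\bJ-\bJ\bE)\Th^{-1}
\]
satisfies $\ones^\T\bA=0$ and $\bA\Th+\Th\bA^\T=\bE$. The differential is therefore onto, and the matrices $\Th^{\bQ}$ with $\bQ$ near $\bI$ fill a neighborhood of $\Th$ in $\mathcal{P}$. So $f$ is locally on $\mathcal{P}$ a strictly increasing function of $\det$.

Next we show that the level sets of $\det$ in $\mathcal{P}$ are connected. Let $\mathcal{D}$ be the convex cone of symmetric matrices $\bE$ with positive off-diagonal entries and $\ones^\T\bE\ones=0$. Each has $\tr\bE<0$. The set $\mathcal{P}$ consists of the positive definite points on the rays $\bI/K+t\bE$, with $t>0$ and $\bE\in\mathcal{D}$. While such a ray remains positive definite, $\log\det$ is concave along it, with initial derivative $K\tr\bE<0$. The ray leaves the positive definite cone at a finite time, since its trace becomes negative. Hence it meets each level $d\in(0,K^{-K})$ in $\mathcal{P}$ exactly once, and transversally. The level set is thus a continuous image of $\mathcal{D}$, and is connected.

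It follows that $f=g\circ\det$ on $\mathcal{P}$. Following one ray shows that $g$ is continuous and strictly increasing, and that it extends continuously to $K^{-K}$. Every positive definite joint law is a limit of points of $\mathcal{P}$, so the identity holds for all of them. \QED

\section{Proof of Proposition~\ref{prop:exotic}}

We work in the compact set of symmetric $6\times6$ joint laws and write $D=|\det|$. Let $\bP_m=(\ones\ones^\T-\bI)/(m-1)$ be the random walk on the complete graph with $m$ vertices. Put
\[
\bP=\bP_2\oplus\bP_4,\qquad \Th_a=\bP/6,\qquad \Th_b=(\bP_3\oplus\bP_3)/6.
\]
Then $d:=D(\Th_a)=6^{-6}/27<6^{-6}/16=D(\Th_b)$. Let $\mathcal{A}$ be the set of relabelings of $\Th_a$. We will raise $D$ slightly near $\mathcal{A}$.

\emph{Step 1: $\Th_a$ is a strict local maximizer of $D$.}
Write a feasible perturbation of $\bP$ as $\bE=\bE_1+\bE_0$, where $\bE_1$ is its part on the support of $\bP$. Then $\bE_0\geq0$, and the entries of $\bE$ sum to zero. Since $\bP_m^{-1}=\ones\ones^\T-(m-1)\bI$, the entries of $\bP^{-1}$ equal one on the support of $\bP$ and are nonpositive elsewhere. Therefore $\tr(\bP^{-1}\bE)\leq-\ones^\T\bE_0\ones$.

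Next, $\tr((\bP^{-1}\bE_1)^2)\geq\|\bE_1\|_F^2$. For the $2\times2$ block this is an equality. For the $4\times4$ block $\bm F$, let $y_r$ and $z_r$, $r=1,2,3$, be the sums and differences of the pairs $(F_{12},F_{34})$, $(F_{13},F_{24})$ and $(F_{14},F_{23})$. Then
\[
\tr((\bP_4^{-1}\bm F)^2)=(\ones^\T\bm F\ones)^2-6\|\bm F\ones\|^2+9\|\bm F\|_F^2
=9\sum_r y_r^2-2\Big(\sum_r y_r\Big)^2+3\sum_r z_r^2\geq3\|\bm F\|_F^2.
\]
By Taylor's formula, the change in $\log D$ is at most
\[
-\ones^\T\bE_0\ones-\tfrac12\|\bE_1\|_F^2+O\big(\|\bE_0\|_F\|\bE\|_F+\|\bE\|_F^3\big),
\]
which is negative for small $\bE\neq0$. Fix a closed neighborhood $\mathcal{W}$ of $\mathcal{A}$, invariant under relabeling, such that $D<d$ on $\mathcal{W}\setminus\mathcal{A}$.

\emph{Step 2: the spectrum determines $\bP$.}
Consider a symmetric stochastic matrix with eigenvalues $1,1,-1,-\frac13,-\frac13,-\frac13$. It has two irreducible blocks, each with one eigenvalue $1$. Its trace is zero, so both blocks have trace zero. Their spectra must then be $\{1,-1\}$ and $\{1,-\frac13,-\frac13,-\frac13\}$, so they are $\bP_2$ and $\bP_4$.

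\emph{Step 3: a gap.}
There is a $\gamma>0$ with the following property. Suppose that $\Th\in\mathcal{W}$ and $\Th=\bQ\Th'\bQ^\T$, where $\Th'$ is a symmetric joint law and the columns of $\bQ$ have sum one and norm at most one. If $D(\Th)\geq d-\gamma$ and $D(\Th')\leq d+\gamma$, then $\Th'$ is interior to $\mathcal{W}$.

Otherwise, compactness gives such a triple with $\Th\in\mathcal{A}$, $D(\Th')\leq d$, and $\Th'$ not interior to $\mathcal{W}$. Then $|\det\bQ|\geq1$, so $\bQ$ is orthogonal by Hadamard's inequality, and $\bQ\ones=\ones$. Thus $6\Th'$ is symmetric and stochastic with the spectrum of $\bP$. Step 2 gives $\Th'\in\mathcal{A}$, a contradiction. We may also assume $d+\gamma<D(\Th_b)$.

\emph{Step 4: the criterion.}
Set $f=D+\max(D-d+\gamma,0)$ on $\mathcal{W}$, and $f=D$ elsewhere. Step 3 with $\bQ=\bI$ shows that $D<d-\gamma$ on the boundary of $\mathcal{W}$, so $f$ is continuous. It is invariant under relabeling.

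Let $\bM$ be sufficiently scattered, and let $(\bM\bQ,\Th')$ be equivalent to $(\bM,\Th)$ without being a relabeling. Then $D(\Th')>D(\Th)$. If $f(\Th)=D(\Th)$, it follows that $f(\Th')>f(\Th)$. Otherwise Step 3 leaves two cases. Either $D(\Th')>d+\gamma\geq f(\Th)$, or both laws lie in $\mathcal{W}$, where $f$ is strictly increasing in $D$. So $f$ recovers $(\bM,\Th)$.

Finally, choose $\theta\in(0,1)$ such that $\Th'=\theta\Th_b+(1-\theta)\bJ/6$ has $D(\Th')=d+\gamma/2$. Then $\Th'\notin\mathcal{W}$, so $f(\Th')=d+\gamma/2<d+\gamma=f(\Th_a)$. Both $\Th_a$ and $\Th'$ map $\ones$ to $\ones/6$, and both have one positive and four negative eigenvalues on $\ones^\perp$. By Sylvester's law of inertia, $\Th'=\Th_a^{\bQ}$ for some $\bQ\in\cG$. For small $\rho>0$, the matrix $\bM=(1-\rho)\bJ+\rho\bI$ satisfies $\bM\bQ>0$. The models $(\bM,\Th_a)$ and $(\bM\bQ,\Th')$ are the required pair. \QED

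\section{Proof of Theorem~\ref{thm:general}}

Write the path as $(\bM\bQ_t,\Th^{\bQ_t})$ with $\bQ_0=\bI$. Since $\bM$ has full column rank, $\bQ_t$ is continuous.

Suppose first that all models on the path are positive. Let
\[
\cU=\{\bQ\in\cG:\bM\bQ>0,\ \Th^{\bQ}>0\},\qquad \varphi(\bQ)=f(\bM\bQ,\Th^{\bQ}).
\]
Take $\bP,\bP\bS\in\cU$ and a test matrix $\bR$ with $\bR\bS>0$. For $0<\epsilon<1$, the emission matrix
\[
\bM_\epsilon=\begin{bmatrix}(1-\epsilon)\bM\bP\\ \epsilon\bR\end{bmatrix}
\]
is sufficiently scattered, because $\bM_\epsilon\x\geq0$ implies $\bR\x\geq0$. Also $\bM_\epsilon\bS>0$. The hypothesis gives $f(\bM_\epsilon,\Th^{\bP})\leq f(\bM_\epsilon\bS,\Th^{\bP\bS})$. Letting $\epsilon\to0$ and using regularity, we obtain $\varphi(\bP)\leq\varphi(\bP\bS)$. So Lemma~\ref{lem:main} applies. If $|\det\Th^{\bQ_t}|$ is nondecreasing, then $\varphi(\bQ_t)$ is nondecreasing near each $t$, and hence on the whole path.

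For a general path, let $\bpi_t=\Th^{\bQ_t}\ones=\bQ_t^{-1}\bpi_0$. This vector is positive because $\Th^{\bQ_t}$ is nonnegative and nonsingular. For small $\rho>0$, replace the initial model by
\[
\big((1-\rho)\bM+\rho\ones\ones^\T/N,\ \ (1-\rho)\Th+\rho\bpi_0\bpi_0^\T\big).
\]
Its image under $\bQ_t$ is $\big((1-\rho)\bM\bQ_t+\rho\ones\ones^\T/N,\ (1-\rho)\Th^{\bQ_t}+\rho\bpi_t\bpi_t^\T\big)$, which is positive. Apply the first case and let $\rho\to0$.

If the determinant is constant, apply the result to the path and to its reversal. \QED

\section{Proof of Corollary~\ref{cor:list}}

The criteria in the first two items are regular. By Theorem~\ref{thm:general}, it suffices to find a path with constant determinant on which they are not constant. Start from a positive model and take $\bQ_t=\bI+t(\e_1-\e_2)\e_3^\T$ for $t$ near zero. This replaces $\m_3$ by $\m_3+t(\m_1-\m_2)$, and replaces $\bpi=\Th\ones$ by $\bpi-t\pi_3(\e_1-\e_2)$. The other columns and $\pi_3$ do not change. Each criterion in the first item is then strictly concave in $t$.

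The normalized volume of $\bM\bQ_t$ is analytic in $t\in\mathbf{R}$. For $\bM=\bI$ its values at $t=0$ and $t=1$ differ, by Hadamard's inequality. They also differ for a positive $\bM$ near $\bI$, and then the function is constant on no interval.

Now let $h$ be the entropy rate. It is the supremum over $n$ of $\ent(Y_n\mid Y_{n-1},\dots,Y_1,X_1)$ and the infimum over $n$ of $\ent(Y_n\mid Y_{n-1},\dots,Y_1)$ \citep[Theorem 4.5.1]{ct06}. It is therefore continuous wherever $\bpi>0$, including at singular $\Th$, and $-h$ is regular. Suppose that $-h$ satisfies the hypothesis of Theorem~\ref{thm:general}.

Let $\bM=\frac13\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]\oplus\bI_{K-2}$. Let $\Th$ be a positive symmetric joint law of rank $K-1$ whose first two rows are equal. Let $\bQ_t$ be the identity with its first column replaced by $\e_1+t(\e_1-\e_2)$ and its third by $(\e_3+t\e_1)/(1+t)$. For small $t\geq0$ we have $\det\bQ_t=1$, $\bM'=\bM\bQ_t\geq0$ and $\Th'=\Th^{\bQ_t}>0$. Applying the theorem to nonsingular perturbations of $\Th$ and passing to the limit shows that $h$ is constant in $t$.

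At $t=0$ each symbol determines the law of the next hidden state. So $\{Y_n\}$ is Markov and $h=\ent(Y_1\mid Y_0)$. For $t>0$,
\[
\Pr[Y_0=\cdot\,,Y_1=1,Y_2=\cdot\,]=\bM'\Th'\diag(M'_{1k}/\pi'_k)_{k}\,\Th'\bM'^\T.
\]
The first row of $\bM'$ is positive exactly in its first three positions. Hence this matrix has the same rank as the first three columns of $\Th'$, which is at least two. So $Y_0$ and $Y_2$ are dependent given $Y_1$, and $h\leq\ent(Y_2\mid Y_1,Y_0)<\ent(Y_1\mid Y_0)$. The right side depends only on $\Om$, which is a contradiction. \QED

\section{Proof of Corollary~\ref{cor:landscape}}

We use the triangulation theorem for functions \citep[Chapter 4]{coste00}. If $D$ is a continuous semialgebraic function on a compact semialgebraic set, then the set is homeomorphic to a finite simplicial complex in such a way that $D$ becomes affine on each simplex. Apply this to $D=|\det\Th|$ on an equivalence class. The simplices containing a point $z$ form a neighborhood of $z$. Each $z'$ in this neighborhood is joined to $z$ by a path on which $D$ is monotone. By Theorem~\ref{thm:general}, $D(z')\geq D(z)$ implies $f(z')\geq f(z)$, and $D(z')\leq D(z)$ implies $f(z')\leq f(z)$. This proves the first two claims.

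For the last claim, let
\[
\bQ_0=\tfrac74\bJ-\tfrac34\bI,\qquad \bQ_0^{-1}=\tfrac73\bJ-\tfrac43\bI,\qquad
\Th=\frac{\bJ+\bI}{2K},\qquad \Th^{\bQ_0}=\frac{\bJ+8\bI}{9K}.
\]
The columns of $\bQ_0$ have sum one and squared norm $\frac1K+\frac9{16}(1-\frac1K)<1$. Choose $\bM$ so that $\{\x:\bM\x\geq0\}$ is the cone generated by the columns of $\bI$ and $\bQ_0$. Then $\bM$ is nonnegative and sufficiently scattered. The vector $\ones$ is interior to the dual cone, so it is a strictly positive combination of the rows of $\bM$. We may thus scale the rows so that $\ones^\T\bM=\ones^\T$.

Suppose that $\bQ\in\cG$ and $\bM\bQ_0\bQ\geq0$. The $k$th column of $\bQ$ is a convex combination of the columns of $\bI$ and $\bQ_0^{-1}$. Apart from $\e_k$, all of these have $k$th entry at most $7/9$. Hence $\tr(\bQ-\bI)\leq-c\|\bQ-\bI\|_F$ for a constant $c>0$, and
\[
\det\bQ=1+\tr(\bQ-\bI)+O(\|\bQ-\bI\|_F^2)<1
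\]
for $\bQ\neq\bI$ near $\bI$. So $(\bM\bQ_0,\Th^{\bQ_0})$ is a local minimizer of $D$, and therefore of $f$. It is not a relabeling of $(\bM,\Th)$. \QED

\section{Proof of Theorem~\ref{thm:nmf}}

(i) The matrices of rank $K$ with the same affine hull as $\bW$ are the $\bW\bQ^{-\T}$ with $\bQ\in\cG'$. Sufficiency is therefore the cited result of \citet{fu15} and \citet{lin15}.

For necessity, let $\varphi(\bQ)=f(\bW\bQ^{-\T})$ on $\cU=\cG'$. Recovery of $(\bW\bP^{-\T},\bR)$, for each test matrix $\bR$, gives \eqref{eq:hyp} strictly. Each level set of $\det$ in $\cG'$ is a coset of a group isomorphic to the special affine group of $\mathbf{R}^{K-1}$, so it is connected. By Lemma~\ref{lem:main}, $\varphi$ is a strictly decreasing function of $\det\bQ$ on $\{\det\bQ>0\}$. Relabelings of the truth are minimizers, so $\varphi$ is unchanged when two columns of $\bQ$ are exchanged. Hence $\varphi$ is a strictly decreasing function of $|\det\bQ|$ on all of $\cG'$. The Gram determinant of $\bW\bQ^{-\T}$ is $\det(\bW^\T\bW)/(\det\bQ)^2$, and the claim follows.

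(ii) Since $\bH$ is not separable, there is a $\q$ with $\bH\q\geq0$ and some $q_j<0$. It has a positive entry, since otherwise $\bH\q=0$. Scale it so that its largest entry is $q_i=1$, and put
\[
\bQ_1=\q\e_i^\T+(\ones-\q)\e_j^\T,\qquad \bQ=(\bI+\bQ_1)/2.
\]
Then $\bQ\ones=\ones$ and $\bH\bQ\geq0$. The nonzero eigenvalues of $\bQ_1$ are those of $\left[\begin{smallmatrix}1&0\\q_j&1-q_j\end{smallmatrix}\right]$. So $\bQ$ is invertible and has the eigenvalue $\mu=1-q_j/2>1$. Let $\bQ^\T\bv=\mu\bv$ with $\bv\neq0$. From $\bQ\ones=\ones$ we get $\ones^\T\bv=0$.

Take any $\bW_0$ of rank $K$ and set $\bW_n=\bW_0(\bQ^\T)^n$. Since $\bW_n\bv=\mu^n\bW_0\bv$ and $\ones^\T\bv=0$, the diameters of these simplices tend to infinity. Hence $f(\bW_{n+1})>f(\bW_n)$ for some $n$. The factorization $(\bW_{n+1},\bH)$ is equivalent to $(\bW_n,\bH\bQ)$, so it is not a minimizer.

Finally, let $K\geq3$, and suppose that one of the four listed surrogates recovers every sufficiently scattered instance under the constraint $\bW\geq0$. Fix $\bW>0$ and apply Lemma~\ref{lem:main} on $\cU=\{\bQ\in\cG':\bW\bQ^{-\T}>0\}$. It shows that $\varphi$ is constant near $\bI$ in $\{\det\bQ=1\}$. The surrogates are analytic on matrices of full rank, so $\varphi$ is constant on this whole connected level set. But the level set contains simplices of arbitrarily large diameter, which is a contradiction. \QED

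\end{document}
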